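\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\hypersetup{urlcolor=blue, linkcolor=blue, citecolor=red}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cut}{cut}

\begin{document}

\title[Optimization versus Optimal Stabilization]{Non-Convex Optimization versus Optimal Stabilization: A Complexity Trichotomy for Interacting Agents}
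\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A non-convex function $f$ can be minimized by following the optimal trajectories of a control problem with running cost $\frac12|\alpha|^2+f$. We determine when this control problem can be solved in high dimension. The objectives are sums of arbitrary one-agent potentials and of non-negative multiples of interactions from a fixed finite family of efficiently computable Lipschitz functions. If the agents are scalar and the interactions submodular, or if the interactions are separable, the value function can be approximated in polynomial time. For every other family, approximating it within a small constant error per agent is NP-hard. The same condition characterizes, without any complexity hypothesis, the families for which the value function admits an exact separation of variables. We also classify the minimization of $f$ over boxes, which is tractable for more families: unless $\mathrm{P}=\mathrm{NP}$, the passage to optimal control can destroy tractability. For any Lipschitz submodular $f$, we give a deterministic scheme that solves only one-dimensional control problems. At fixed accuracy per coordinate, its number of operations and evaluations of $f$ is linear in the dimension.
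\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R$ be continuous and non-convex. To solve
\begin{equation}\label{P}
\min_{z} f(z),
\end{equation}
Huang, Kalise and Kouhkouh \cite{HKK1} propose to follow the (quasi-)optimal trajectories of the stabilization problem
\begin{equation}\label{C}
u(x):=\inf_{\alpha(\cdot)}\int_0^t\Big(\frac12|\alpha(s)|^2+f(y(s))\Big)e^{-\lambda s}\,\dd s,\qquad \dot y=\alpha,\quad y(0)=x.
\end{equation}
They treat three formulations, and so shall we.
\begin{enumerate}[label=\underline{\textit{Case \arabic*}}., leftmargin=2.2cm]
\item Evolutive and discounted: $t<\infty$, $\lambda>0$.
\item Stationary and discounted: $t=\infty$, $\lambda>0$. Here $u$ solves the Hamilton--Jacobi--Bellman (HJB) equation $\lambda u+\frac12|Du|^2=f$.
\item Evolutive and non-discounted: $t<\infty$, $\lambda=0$.
\end{enumerate}
In each case the effective horizon $T:=\int_0^te^{-\lambda s}\dd s$ is finite. For bounded $f$ that attains its minimum, they show that quasi-optimal trajectories spend a fraction $O(1/T)$ of their time above any given non-optimal level of $f$.

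The practical value of this approach depends on whether such trajectories can be computed when $n$ is large, an obstacle pointed out in \cite{HKK2}. For which non-convex objectives can \eqref{C} be solved in polynomial time? Is it ever harder than \eqref{P}? We answer both questions for objectives built from a prescribed list of interactions.

Fix $d\ge1$, and let the state $z=(z_1,\dots,z_N)$ describe $N$ agents $z_i\in\R^d$, so that $n=dN$. Fix a finite family $\W$ of functions $W:(\R^d)^k\to\R$, where $k\geq2$ may depend on $W$. A \emph{$\W$-objective} is a function
\begin{equation}\label{obj}
f(z)=\sum_{i=1}^N V_i(z_i)+\sum_{e}\kappa_e\,W_e\big(z_{i(e,1)},\dots,z_{i(e,k)}\big),\qquad \kappa_e\ge0,\quad W_e\in\W,
\end{equation}
with distinct agents in each term. Throughout, Lipschitz constants refer to the $\ell^1$ norm $|\cdot|_1$, that is, to each scalar variable separately.

\medskip
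\noindent\textbf{Assumptions (A)}
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item Each $W\in\W$ is Lipschitz. We normalize the constant to be at most $1$.
\item Each $W\in\W$ can be evaluated at a rational point within $\zeta$, in time polynomial in $1/\zeta$ and in the length of the point.
\item The $\kappa_e$ and $x$ are rational, and each $V_i$ is \emph{tabulated}: it is the multi-affine interpolation of rational values on a rational grid in a cube, composed with the projection onto that cube. The parameters $\lambda$ and $t$ are fixed, and rational when finite.
\end{enumerate}
No convexity is required. The objective \eqref{obj} is $L$-Lipschitz with $L:=1+\max_i(\operatorname{Lip}V_i+\sum_{e\ni i}\kappa_e)$. As a computational task, \eqref{C} asks for $u(x)$, and \eqref{P} asks for the minimum of $f$ over a given box $[-R,R]^n$. We use the following terms.
\begin{itemize}
\item The task is \emph{easy} if a deterministic algorithm achieves additive error $\varepsilon$ in time polynomial in the input length, $L$, $R$ and $1/\varepsilon$.
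\item The task is \emph{hard} if, for some $c>0$, achieving error $cN$ is NP-hard, even when each agent occurs in at most three interaction terms and the $V_i,\kappa_e,x_i,R$ come from a fixed finite list.
\end{itemize}
These properties exclude each other unless $\mathrm P=\mathrm{NP}$.

A \emph{section} of $\W$ is a function $w(p,q)$ obtained by placing $p$ and $q$ in two different slots of some $W\in\W$ and freezing the other slots. The transpose $w^\top(p,q):=w(q,p)$ is again a section. For pairs $\bp=(p^-,p^+)$ and $\bq=(q^-,q^+)$ of points of $\R^d$, set
\[
\beta_w(\bp,\bq):=w(p^+,q^+)+w(p^-,q^-)-w(p^+,q^-)-w(p^-,q^+).
\]

\begin{definition}
The family $\W$ is \emph{ordered by} $\phi:\R^d\to\R$ if $\beta_w(\bp,\bq)\le0$ for every section $w$ whenever $\phi(p^-)\le\phi(p^+)$ and $\phi(q^-)\le\phi(q^+)$. It is \emph{ordered} if some such $\phi$ exists. It is \emph{cooperative} if it is ordered by a constant, or if $d=1$ and it is ordered by the identity.
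\end{definition}

Being ordered by a constant means that each $W$ is a sum of one-agent terms. Being ordered by the identity means, by \cite{Topkis}, that each $W$ is \emph{submodular}:
\[
W(z\wedge z')+W(z\vee z')\le W(z)+W(z'),
\]
where $\wedge$ and $\vee$ are the componentwise minimum and maximum. For smooth $W$, this says that the off-diagonal second derivatives are non-positive. Since the $V_i$ are arbitrary, submodular objectives can have exponentially many local minimizers.

\subsection{Contribution}

Our main result classifies both problems.

\begin{theorem}\label{thm:main}
Under Assumptions \textbf{(A)}, the following holds in each of the three cases.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item If $\W$ is cooperative, then \eqref{P} and \eqref{C} are both easy.
\item If $\W$ is ordered but not cooperative, then \eqref{P} is easy and \eqref{C} is hard.
\item If $\W$ is not ordered, then \eqref{P} and \eqref{C} are both hard.
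\end{enumerate}
\end{theorem}

All three classes occur, see Table \ref{tab}. Thus the control formulation never turns a hard family into an easy one, and it preserves tractability exactly in class (I). When $d\ge2$, every non-separable interaction makes \eqref{C} hard.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|c|c}
Class & Examples of $W(p,q)$ & \eqref{P} & \eqref{C}\\ \hline
(I) & $|p-q|$ or $-\tanh p\tanh q$ \ $(d=1)$ & easy & easy\\
(II) & $-\cos p\cos q$ \ $(d=1)$, \ $|p_1-q_1|$ \ $(d=2)$ & easy & hard\\
(III) & $-|p-q|$ \ (any $d$) & hard & hard
\end{tabular}
\medskip
\caption{The three classes of Theorem \ref{thm:main}.}\label{tab}
\end{table}

Class (II) comes from a dynamical effect. An agent may have two optimal trajectories whose order, as measured by $\phi$, is reversed in the course of time. Its coupling with a neighbor then changes sign, although no conflict is visible at any single instant.

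The boundary of class (I) also has an analytic meaning. A \emph{potential} is a continuous function $g(s,z)$, Lipschitz in $z$ uniformly in $s$, with $g(s,0)e^{-\lambda s}$ integrable on $(0,t)$. It is \emph{separable} if it is a sum $\sum_ig_i(s,z_i)$ of one-agent potentials. Let $U[g_i](x_i)$ be the value of the $d$-dimensional problem \eqref{C} with $g_i$ in place of $f$.

\begin{theorem}\label{thm:sep}
Under Assumptions \textbf{(A)}, and in each of the three cases, the identity
\begin{equation}\label{sep}
u(x)=\sup\Big\{\sum_{i=1}^N U[g_i](x_i)\ :\ \sum_{i=1}^N g_i(s,z_i)\le f(z)\ \text{ for all } s,z\Big\}
\end{equation}
holds for all $\W$-objectives and initial states if and only if $\W$ is cooperative.
\end{theorem}

The proof of \eqref{sep} is constructive and does not use the form \eqref{obj}. It gives the following result.

\begin{theorem}\label{thm:lin}
Let $f:\R^n\to\R$ be submodular and $L$-Lipschitz, and let $\varepsilon\in(0,1)$. In each of the three cases, a deterministic algorithm computes $u(x)$ within $\varepsilon nL^2T^3$, together with a trajectory of cost at most $u(x)+\varepsilon nL^2T^3$. It uses $O(n\varepsilon^{-8})$ operations on real numbers and evaluations of $f$. The implied constant is absolute.
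\end{theorem}

We have not tried to optimize the exponent. The hardness statements concern the worst case over the one-agent potentials, and their constant $c$ depends on $\W$, $\lambda$ and $t$.

\subsection{Related literature}

The control approach of \cite{HKK1} builds on the eikonal equation of Bardi and Kouhkouh \cite{BK}, and convergence rates are studied in \cite{HKK2}. These works do not bound the cost of computing the trajectories. Exponential lower bounds for dynamic programming with black-box data go back to \cite{CT}, and \cite{BT} surveys NP-hardness in control. Methods for high-dimensional HJB equations exploit convexity \cite{DO} or low tensor rank \cite{DKK}, among other structures. Closest to \eqref{sep} is the approximation of $N$-body value functions by max-plus combinations of separable functions in \cite{AGLQ}. We know of no earlier classification of the interactions for which a continuous-time control problem is tractable.

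For static problems on finite domains, such classifications are known. Kolmogorov and \v Zivn\'y \cite{KZ} settled the case where all unary costs are allowed, and Thapper and \v Zivn\'y \cite{TZ} settled the general finite-valued case. The statements on \eqref{P} in Theorem \ref{thm:main} are the continuous counterpart of \cite{KZ}. We prove them with the graph of pairs used there and the linear program of \cite{KTZ}. The main novelty lies in the statements on \eqref{C}, where the boundary is different. The available unary costs are then far from arbitrary, since they are actions of autonomous potentials.

Continuous submodular functions can be approximately minimized in polynomial time \cite{Bach,ALS}. Some polynomial bound in class (I) could be obtained by applying these results to a time discretization of \eqref{C}. Our scheme gives in addition the linear dependence on $n$ and the identity \eqref{sep}. It combines Edmonds' greedy construction \cite{Edmonds,Bach}, Topkis' comparison principle \cite{Topkis}, and a deterministic form of the perturbed-leader argument \cite{KV}; see \cite{HK} for online submodular minimization. Comparison of optimal trajectories is also the basis of the theory of submodular mean field games \cite{DFFN}.

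\medskip
\textbf{Section \ref{sec:prelim}} contains the tools on trajectories and submodular functions. \textbf{Section \ref{sec:easy}} is devoted to \textit{tractability}, and \textbf{Section \ref{sec:hard}} to \textit{hardness}. \textbf{Section \ref{sec:concl}} assembles the \textit{classification}. Two routine proofs are postponed to \textbf{Appendix \ref{appA}} and \textbf{Appendix \ref{appB}}.

\section{Preliminaries}\label{sec:prelim}

The following notation covers the three cases at once:
\[
\av{\varphi}:=\int_0^t\varphi(s)e^{-\lambda s}\dd s,\qquad \|y\|:=\av{|y|_1},\qquad \K(y):=\av{\tfrac12|\dot y|^2}.
\]
Thus $T=\av1$ and $\lambda T\le1$. A trajectory is a locally absolutely continuous curve with $\K(y)<\infty$. We write $\J_g(y):=\K(y)+\av{g(\cdot,y)}$, so that $u(x)$ is the infimum of $\J_f$ over trajectories from $x$.

\subsection{Useful estimates}

\begin{lemma}\label{lem:basic}
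Trajectories from $x\in\R^n$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\|y-\tilde y\|\le T\|\dot y-\dot{\tilde y}\|$. In particular, $\|y-x\|\le T\sqrt{2nT\K(y)}$.
\item If $g$ is an $L$-Lipschitz potential and $M\ge LT$, then truncating each component of the control to $[-M,M]$ does not increase $\J_g$.
\item A sequence on which $\K$ is bounded has a subsequence that converges locally uniformly and in $\|\cdot\|$, and $\K$ is lower semicontinuous along it.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{appA}. By (i) and (iii), the optimal trajectories used below exist.

\subsection{Separable minorants}

\begin{lemma}\label{lem:greedy}
Let $f$ be submodular and $L$-Lipschitz on a product $X$ of $n$ subsets of $\R$, and let $z^0\le\dots\le z^r$ be points of $X$. There is an $L$-Lipschitz function $g(z)=\sum_ig_i(z_i)$ such that $g\le f$ on $X$ and $g(z^l)=f(z^l)$ for all $l$. The $g_i$ depend continuously on $z^0,\dots,z^r$.
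\end{lemma}

\begin{proof}
Refine the chain by raising the coordinates one at a time, in the order $1,\dots,n$. We may then assume that $z^{l-1}$ and $z^l$ differ at most in one coordinate $i(l)$. Put $\bar z:=(z\vee z^0)\wedge z^r$ and
\begin{equation}\label{greedy}
g(z):=f(z^0)+\sum_{l=1}^r\Big[f\big((z\wedge z^l)\vee z^{l-1}\big)-f(z^{l-1})\Big]-L|z-\bar z|_1.
\end{equation}
The $l$-th bracket depends only on $z_{i(l)}$, and it varies only between $z^{l-1}_{i(l)}$ and $z^l_{i(l)}$. Hence $g$ is separable and $L$-Lipschitz. At a point of the chain the sum telescopes, and $g=f$ there. The brackets are unchanged when $z$ is replaced by $\bar z$. By submodularity, applied to $\bar z\wedge z^l$ and $z^{l-1}$, the $l$-th bracket is at most $f(\bar z\wedge z^l)-f(\bar z\wedge z^{l-1})$. Summing gives $g(z)\le f(\bar z)-L|z-\bar z|_1\le f(z)$. Continuity is clear from \eqref{greedy}.
\end{proof}

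\subsection{Trajectories}\label{sec:traj}

Let $f$ be $L$-Lipschitz with $L>0$, and set $M:=LT$. Denote by $\mathcal Y$ the set of trajectories from $x$ with $|\dot y|_\infty\le M$. By Lemma \ref{lem:basic}(ii), $u(x)=\min_{\mathcal Y}\J_f$.

We also need a discrete version of $\mathcal Y$. For an integer $Q\ge3$, put
\[
t_0:=\min\{t,\lambda^{-1}\log Q\},\qquad \nu:=\lceil Qt_0/T\rceil,\qquad h:=t_0/\nu,
\]
with $t_0=t$ if $\lambda=0$. A \emph{grid path} is a sequence $y_0=x,y_1,\dots,y_\nu$ in $x+(Mh/Q)\mathbb Z^n$ with $|y_j-y_{j-1}|_\infty\le Mh$. We regard it as the step function $y$ equal to $y_j$ on $((j-1)h,jh]$ and to $y_\nu$ after $t_0$. Let $\tilde y$ be its piecewise affine interpolation, constant after $t_0$. Define $\K(y):=\K(\tilde y)$ and, as before, $\J_g(y):=\K(y)+\av{g(\cdot,y)}$. For grid paths, potentials are taken constant in $s$ wherever the paths are. The set of grid paths is denoted by $\mathcal Y_Q$.

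\begin{lemma}\label{lem:grid}
One has $\nu=O(Q\log Q)$, and
\[
|\J_f(\tilde y)-\J_f(y)|\le \frac{nL^2T^3}{Q}\quad\forall\, y\in\mathcal Y_Q,\qquad\quad \min_{\mathcal Y_Q}\J_f\le u(x)+\frac{5nL^2T^3}{Q}.
\]
\end{lemma}

The proof, which does not use submodularity, is in Appendix \ref{appB}. Both $\mathcal Y$ and $\mathcal Y_Q$ are products of $n$ sets of scalar paths. Both are closed under $\wedge$ and $\vee$, and
\begin{equation}\label{Ksub}
\K(y\wedge y')+\K(y\vee y')\le\K(y)+\K(y').
\end{equation}
On $\mathcal Y$ this is an equality. On $\mathcal Y_Q$ it follows from the submodularity of $(p,q)\mapsto(p-q)^2$.

\begin{lemma}\label{lem:comp}
Let $k>0$, and let $g,g'$ be sums of scalar potentials such that each $(g_i-g_i')(s,\cdot)$ is strictly increasing. Suppose that $y$ minimizes $k\K+\av g$ and $y'$ minimizes $k\K+\av{g'}$, both on $\mathcal Y$ or both on $\mathcal Y_Q$. Then $y\le y'$.
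\end{lemma}

\begin{proof}
Compare $y$ with $y\wedge y'$, and $y'$ with $y\vee y'$. Adding the two inequalities and using \eqref{Ksub}, we get
\[
\sum_i\big\langle \mathbf 1_{\{y_i>y_i'\}}\big[(g_i-g_i')(\cdot,y_i)-(g_i-g_i')(\cdot,y_i')\big]\big\rangle\le0.
\]
Each set $\{y_i>y_i'\}$ is therefore negligible, and hence empty.
\end{proof}

\section{Tractability}\label{sec:easy}

\subsection{Separation of variables}

Let $f:\R^n\to\R$ be submodular and $L$-Lipschitz. Put $S(y):=\av{\sum_i(y_i-x_i)}$ and fix an integer $m\ge1$. For $k=1,\dots,m^2$, perform the following two steps.
\begin{enumerate}[label=\textbf{(S\arabic*)}]
\item\label{S1} For $j=0,\dots,m+1$, choose a minimizer $y^{k,j}\in\mathcal Y$ of
\[
k\K(y)+\sum_{l<k}\av{g^l(\cdot,y)}-2jL\,S(y).
\]
This splits into $n$ independent scalar control problems. By Lemma \ref{lem:comp}, $y^{k,0}\le\dots\le y^{k,m+1}$.
\item\label{S2} For each $s$, let $g^k(s,\cdot)$ be the minorant of $f$ given by Lemma \ref{lem:greedy} for the chain $y^{k,0}(s)\le\dots\le y^{k,m+1}(s)$.
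\end{enumerate}
Each $g^k_i$ is a potential, because the chain is continuous and grows at most linearly in $s$. The output consists of $\bar g:=m^{-2}\sum_kg^k$ and of a trajectory $\hat y$ with the least value of $\J_f$ among the $y^{k,j}$.

\begin{theorem}\label{thm:scheme}
Let $f$ be submodular and $L$-Lipschitz. Then $\bar g\le f$, and
\[
\sum_{i=1}^nU[\bar g_i](x_i)\ \le\ u(x)\ \le\ \J_f(\hat y)\ \le\ \sum_{i=1}^nU[\bar g_i](x_i)+\frac{8nL^2T^3}{m}.
\]
If the scheme is run on $\mathcal Y_Q$, then $\J_f(\hat y)\le\min_{\mathcal Y_Q}\J_f+12nL^2T^3/m$.
\end{theorem}

\begin{proof}
All minima are taken over the set on which the scheme is run. Let $\Delta$ be the oscillation of $S$ on that set. For $k\ge0$, define
\[
F_{k,j}(y):=k\K(y)+\sum_{l\le k}\av{g^l(\cdot,y)}-2jL\,S(y).
\]
Thus $y^{k,j}$ minimizes $F_{k-1,j}+\K=F_{k,j}-\av{g^k}$.

\textit{Step 1. (One round)} Fix $k\ge1$ and $1\le j\le m$. Write $y=y^{k,j}$, and let $y'$ minimize $F_{k,j}$. The functions $p\mapsto2Lp\pm g^k_i(s,p)$ are strictly increasing. By Lemma \ref{lem:comp}, $y'$ lies between $y^{k,j-1}$ and $y^{k,j+1}$, and so does $y$. Hence
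\begin{equation}\label{sandwich}
\|y-y'\|\le S(y^{k,j+1})-S(y^{k,j-1}).
\end{equation}
Next we use the minimality of $y$, the Lipschitz bound on $g^k$, and the equality $g^k(s,y(s))=f(y(s))$:
\begin{align*}
\min F_{k,j}&=(F_{k-1,j}+\K)(y')+\av{g^k(\cdot,y')}\\
&\ge(F_{k-1,j}+\K)(y)+\av{g^k(\cdot,y)}-L\|y-y'\|\\
&\ge\min F_{k-1,j}+\J_f(y)-L\|y-y'\|.
\end{align*}

\textit{Step 2. (Summation)} The right-hand sides of \eqref{sandwich} add up over $j$ to at most $2\Delta$. Summing over $j$ and $k$ gives
\[
m^3\J_f(\hat y)\le\sum_{j=1}^m\big(\min F_{m^2,j}-\min F_{0,j}\big)+2m^2L\Delta.
\]
Testing $F_{m^2,j}$ with a minimizer of $\J_{\bar g}$ bounds the $j$-th term by $m^2\min\J_{\bar g}+2jL\Delta$. Since $\sum_j2j\le2m^2$, we obtain
\[
\J_f(\hat y)\le\min\J_{\bar g}+4L\Delta/m.
\]

\textit{Step 3. (Conclusion)} Each $g^k$ lies below $f$, so $\min\J_{\bar g}\le\min\J_f$. On $\mathcal Y$, Lemma \ref{lem:basic} gives $\Delta\le2nMT^2$ and $\min\J_{\bar g}=\sum_iU[\bar g_i](x_i)$. On $\mathcal Y_Q$, we have $\Delta\le2nM(T^2+hT)\le3nMT^2$.
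\end{proof}

The number of scalar problems per coordinate depends only on the accuracy per coordinate. The lower bound certifies the quality of $\hat y$.

\subsection{The cost of the control problem}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Run the scheme on $\mathcal Y_Q$ with $m=Q=\lceil18/\varepsilon\rceil$. By Theorem \ref{thm:scheme} and Lemma \ref{lem:grid}, both $\J_f(\hat y)$ and the cost of the interpolation of $\hat y$ are within $18nL^2T^3/Q$ of $u(x)$.

There are $O(nQ^3)$ scalar problems in \ref{S1}. Each has $\nu$ time steps, $O(\nu Q)$ positions and $O(Q)$ controls, so dynamic programming solves it in $O(\nu^2Q^2)$ operations. In \ref{S2}, formula \eqref{greedy} is used $Q^2\nu$ times. Each use requires $f$ at $O(n\nu Q)$ grid points along a monotone staircase, where consecutive points differ in one coordinate. Computing the costs of all the $y^{k,j}$ takes $O(n\nu Q^3)$ further operations. The total is $O(nQ^7\log^2Q)$.
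\end{proof}

\begin{remark}\label{rem:bits}
Finite precision suffices. Taking $M$ and $t_0$ rational and larger by a factor of at most two, with $t_0\le t$, changes only absolute constants. The discrete cost is a weighted sum over time steps, and the proof of Theorem \ref{thm:scheme} works for any positive weights. After subtracting $f(x)$ from $f$, we may therefore round the weights with a small relative error $\zeta$. If $f$ is evaluated within $\zeta$, the computed $g^k_i$ differ from the exact ones by $O(m\zeta)$ on the grid. For an inverse polynomial $\zeta$ their slopes stay below $2L$ in absolute value, so \eqref{sandwich} remains valid. The other inequalities change by at most a polynomial multiple of $\zeta$.
\end{remark}

When $f$ is also bounded and attains its minimum, the computed trajectory is quasi-optimal in the sense of \cite{HKK1}, and the occupation estimates of \cite[Section 3]{HKK1} apply to it. For submodular Lipschitz objectives, that method can thus be carried out deterministically at a cost polynomial in $n$, $L$, $T$ and the inverse accuracy.

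\subsection{The static problem}

\begin{theorem}\label{thm:staticeasy}
Under Assumptions \textbf{(A)}, if $\W$ is ordered, then \eqref{P} is easy.
\end{theorem}

\begin{proof}
Restrict each agent to a grid $X\subset[-R,R]^d$ of mesh at most $\varepsilon/(2nL)$. This changes the minimum by at most $\varepsilon/2$. Consider the linear program
\[
\min\ \sum_i\int V_i\,\dd\mu_i+\sum_e\kappa_e\int W_e\,\dd\pi_e,
\]
where the $\mu_i$ are probability measures on $X$, and $\pi_e$ is a probability measure on $X^k$ with marginals $\mu_{i(e,1)},\dots,\mu_{i(e,k)}$. It has polynomial size, and its value is at most $\min_{X^N}f$.

Let $\W$ be ordered by $\phi$, and number the points of $X$ so that $\phi$ is non-decreasing. Each $W_e$ is submodular for this numbering. Given a feasible solution, let $Z_i$ be the quantile of $\mu_i$ at a uniform random level common to all $i$. The values of $Z=(Z_i)$ form a chain. By Lemma \ref{lem:greedy}, $W_e$ has a separable minorant $g_e$ that agrees with it along this chain. The integral of $g_e$ depends only on the marginals, so
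\[
\int W_e\,\dd\pi_e\ge\int g_e\,\dd\pi_e=\mathbb E\,g_e(Z)=\mathbb E\,W_e(Z).
\]
The solution therefore costs at least $\mathbb Ef(Z)\ge\min_{X^N}f$, and the program is exact. It can be solved without knowing $\phi$. Errors $\zeta$ in the values of the $W_e$ change its value by at most $NL\zeta$.
\end{proof}

\section{Hardness}\label{sec:hard}

\subsection{Agents with two optimal trajectories}

A binary variable will be encoded by the choice between two optimal trajectories.

\begin{definition}
A \emph{switch} consists of a simple polygonal arc $\Sigma\subset\R^d$, a point $o\in\Sigma$ other than its ends, and a continuous $V:\Sigma\to[0,\infty)$, with the following property. Among trajectories in $\Sigma$ from $o$, the cost $\K(y)+\av{V(y)}$ has exactly two minimizers $y^-$ and $y^+$. They run monotonically to the two ends of $\Sigma$ and reach them before time $t$. We write $\mathbf y(s):=(y^-(s),y^+(s))$.

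A \emph{pin} consists of $\Sigma=\{o\}$ and $V=0$. Its only trajectory is constant.
\end{definition}

Although $V$ does not depend on time, the timing of a switch can be prescribed on a short time scale. Identify $\Sigma$ with an interval $[a,b]$ by arclength, which preserves $\K$. Given waiting points $a<\pi^-\le o\le\pi^+<b$ and waiting times $r^\pm\in[0,2]$, define the \emph{schedule} $\boldsymbol\zeta=(\zeta^-,\zeta^+)$ by
\[
\zeta^\pm(r):=\pi^\pm\ \text{ for } r<r^\pm,\qquad \zeta^-(r):=a\ \text{ for } r\ge r^-,\qquad\zeta^+(r):=b\ \text{ for } r\ge r^+.
\]

\begin{lemma}\label{lem:switch}
For every schedule and every $\delta>0$, there are continuous curves $\xi^\pm$ that agree with $\zeta^\pm$ on $[3,\infty)$, satisfy $\int_0^3|\xi^\pm-\zeta^\pm|\,\dd r\le\delta$, and have the following property. For every sufficiently small $\tau>0$, the curves $y^\pm(s)=\xi^\pm(s/\tau)$ are the minimizers of a switch on $\Sigma$.
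\end{lemma}

\begin{proof}
\textit{Step 1. (The speed profile)} Let $\vartheta>0$ be small. Choose closed intervals $Z^-\subset(a,o)$ and $Z^+\subset(o,b)$ contained in the $\vartheta$-neighborhoods of $\pi^-$ and $\pi^+$. Choose a continuous $\chi\ge0$, supported in $Z^-\cup Z^+$, with $\int_{Z^\pm}\chi=r^\pm$. Define $v$ on $[a,b]$ by
\[
1/v=\chi+\vartheta\,\dist(\cdot,\{a,b\})^{-1/2}.
\]
Then add to $v$ a continuous non-negative bump on one side of $o$, supported away from $a$, $b$ and $Z^\pm$, so that $\int_a^ov=\int_o^bv$.

Let $\xi^\pm$ solve $\dot\xi=\pm v(\xi)$ from $o$, and stop at the ends. Before it arrives, $\xi^\pm$ spends a time $r^\pm+O(\vartheta)$ in $Z^\pm$ and a time $O(\vartheta)$ elsewhere. This gives the required approximation for small $\vartheta$, which we now fix.

\textit{Step 2. (The potential)} Put
\[
\Phi(p):=\min\Big\{\int_a^pv,\int_p^bv\Big\},\qquad \Psi:=\Phi/\tau,\qquad\ell:=v/\tau,\qquad V:=\lambda\Psi+\tfrac12\ell^2.
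\]
Along any trajectory in $[a,b]$, almost everywhere,
\begin{equation}\label{calib}
-e^{\lambda s}\frac{\dd}{\dd s}\big(e^{-\lambda s}\Psi(y)\big)\le\lambda\Psi(y)+\ell(y)|\dot y|\le V(y)+\tfrac12|\dot y|^2.
\end{equation}
Equality holds for the motion away from $o$ at speed $\ell$, stopped at an end. Started from $p$, this motion costs at most $\Psi(p)$ on any horizon. If $3\tau<t$, both $y^\pm$ cost exactly $\Psi(o)$.

\textit{Step 3. (Every minimizer reaches an end)} Let $y$ be a minimizer, and let
\[
E(s):=\int_s^t\big(\tfrac12|\dot y|^2+V(y)\big)e^{-\lambda(r-s)}\dd r
\]
be its remaining cost. By optimality, $0\le E(s)\le\Psi(y(s))$. Near the ends, $v^2$ and $\Phi^{2/3}$ are both proportional to the distance to the end. Hence $\frac12v^2\ge k\Phi^{2/3}$ on $[a,b]$ for some $k>0$ independent of $\tau$. It follows that
\[
\dot E=\lambda E-\tfrac12|\dot y|^2-V(y)\le-\tfrac12\ell(y)^2\le-k\tau^{-4/3}E^{2/3}.
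\]
Thus $E$ vanishes by time $3\tau\Phi(o)^{1/3}/k$, which is less than $t$ for small $\tau$. From then on $V(y)=0$, so $y$ rests at an end.

\textit{Step 4. (Uniqueness)} Integrating \eqref{calib} now shows that $y$ costs at least $\Psi(o)$. So equality holds in \eqref{calib} almost everywhere. This gives $|\dot y|=\ell(y)$ and $\frac{\dd}{\dd s}\Psi(y)=-\ell(y)^2$. Hence $y$ leaves $o$ at once, never returns, and stays at the first end it meets. Before that it solves $\dot y=\pm\ell(y)$ with a fixed sign. Since $\ell>0$ on $(a,b)$, we conclude that $y=y^-$ or $y=y^+$.
\end{proof}

We next remove the constraint $y\in\Sigma$. For a switch or a pin, let $\mathcal O$ be the set of its minimizers and $E_*$ their cost. Extend $V$ to a continuous non-negative function with compact support in $\R^d$, and put
\[
V^A:=V+A\min\{1,\dist(\cdot,\Sigma)\},\qquad E_A(y):=\K(y)+\av{V^A(y)},\qquad D(y):=\min_{y'\in\mathcal O}\|y-y'\|.
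\]

\begin{lemma}\label{lem:rigid}
Let $\eta>0$. For every sufficiently small $\rho>0$, there is $A>0$ such that all trajectories in $\R^d$ from $o$ satisfy
\[
E_A(y)\ge E_*+\rho\,\big(D(y)-2\eta\big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(i), $D\le C(1+\sqrt{\K})$. Hence $\K$ is bounded, uniformly in $A\ge0$, on the trajectories with $E_A\le E_*+D$, and Lemma \ref{lem:basic}(iii) applies to them.

We first claim that, for small $\rho\le1$, trajectories in $\Sigma$ satisfy $E_0\ge E_*+\rho(D-\eta)$. Otherwise there are $\rho_k\to0$ and $y_k$ in $\Sigma$ with $E_*\le E_0(y_k)<E_*+\rho_k(D(y_k)-\eta)$. A limit of the $y_k$ is then a minimizer with $D\ge\eta$, which is absurd.

Fix such a $\rho$. If the lemma fails, there are $A_k\to\infty$ and $y_k$ with $E_{A_k}(y_k)<E_*+\rho(D(y_k)-2\eta)$. A limit $y$ takes its values in $\Sigma$ and satisfies $E_0(y)\le E_*+\rho(D(y)-2\eta)$. This contradicts the claim.
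\end{proof}

\subsection{Frustrated cycles}

Consider switches with minimizers $\mathbf y_1,\dots,\mathbf y_r$, set $\mathbf y_{r+1}:=\mathbf y_1$, and let $w_1,\dots,w_r$ be sections. Their couplings are
\[
b_j(s):=\beta_{w_j}\big(\mathbf y_j(s),\mathbf y_{j+1}(s)\big),\qquad B_j:=\av{b_j}.
\]
We call this a \emph{frustrated cycle} if $\prod_{j=1}^r(-B_j)<0$.

\begin{theorem}\label{thm:cycle}
If the Lipschitz family $\W$ is not cooperative, it has a frustrated cycle with $r\in\{3,4\}$ in which the functions $b_j/B_j$ are not all equal.
\end{theorem}

\begin{proof}
We build all switches by Lemma \ref{lem:switch} with the same $\delta$ and $\tau$, choosing first $\delta$ and then $\tau$ small. Take a section $w$ and two switches with schedules $\boldsymbol\zeta,\boldsymbol\zeta'$. Their coupling $b(s)$ equals $\beta_\infty:=\beta_w(\boldsymbol\zeta(3),\boldsymbol\zeta'(3))$ for $s\ge3\tau$. Since $w$ is Lipschitz,
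\begin{equation}\label{Bexp}
B=T\beta_\infty+\tau\int_0^3\big[\beta_w(\boldsymbol\zeta,\boldsymbol\zeta')-\beta_\infty\big]\,\dd r+\tau\,O(\delta+\tau).
\end{equation}
For a pair $\bp$ of distinct points, we use two switches on the segment from $p^-$ to $p^+$, with $\pi^\pm=o$ the midpoint. The \emph{prompt} switch has $r^\pm=0$, so its schedule is constantly $\bp$. The \emph{late} switch has $r^\pm=1$, so its schedule is $(o,o)$ on $[0,1)$ and $\bp$ afterwards.

Define $h_{w,\bq}(p):=w(p,q^+)-w(p,q^-)$, so that
\[
\beta_w(\bp,\bq)=h_{w,\bq}(p^+)-h_{w,\bq}(p^-).
\]

\textit{First alternative: some $h=h_{w,\bq}$ is not monotone along some simple polygonal arc.} This always occurs when $d\ge2$. Indeed, some $h$ is then non-constant, say $h(p)<h(p')$. Choose $p''$ close to $p$ and off the line through $p$ and $p'$, and take the arc $[p,p']\cup[p',p'']$.

Exchanging $q^-$ and $q^+$ if necessary, and using the intermediate value theorem, we find points $a<\pi^-<\pi^+<b$ along the arc and $\gamma>0$ with
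\[
h(b)=h(a),\qquad h(\pi^-)=h(a)+\gamma,\qquad h(\pi^+)=h(a)+3\gamma.
\]
The first switch lives on the subarc $[a,b]$, with $o$ between $\pi^-$ and $\pi^+$, and with $r^-=2$, $r^+=1$. Its schedule satisfies
\[
\beta_w(\boldsymbol\zeta(r),\bq)=
\begin{cases}
2\gamma,& 0\le r<1,\\ -\gamma,&1\le r<2,\\ 0,& r\ge2.
\end{cases}
\]
The second switch is prompt on $\bq$. The third is prompt on $(\pi^-,\pi^+)$, and the fourth is late on $\bq$. Take the sections $w,w^\top,w,w^\top$. By \eqref{Bexp},
\[
B_1=\tau\big(\gamma+O(\delta+\tau)\big),\qquad B_2,\,B_3=2\gamma T+O(\tau),\qquad B_4=\tau\big(-\gamma+O(\delta+\tau)\big).
\]
This cycle is frustrated. For $s\ge3\tau$ we have $b_1(s)=0\ne b_2(s)$.

\textit{Second alternative: $d=1$ and every $h_{w,\bq}$ is monotone on $\R$.} Since $\W$ is not cooperative, $\beta_w(\bp,\bq)>0$ for some section $w$ and some $p^-<p^+$, $q^-<q^+$. Let $\mathbf k:=(p^-\wedge q^-,\,p^+\vee q^+)$. The function $h_{w,\bq}$ must be non-decreasing, so $\beta_w(\mathbf k,\bq)>0$. Then $h_{w^\top,\mathbf k}$ must be non-decreasing, so $\gamma:=\beta_w(\mathbf k,\mathbf k)>0$.

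Take two prompt switches on $\mathbf k$ followed by a late one, with the section $w$ on all three links. Each $B_j$ equals $\gamma T+O(\tau)$, so the cycle is frustrated. For $s\ge3\tau$ we have $b_1(s)=b_2(s)=\gamma$, whereas $B_1-B_2=\tau(\gamma+O(\delta+\tau))\ne0$.
\end{proof}

\subsection{The control problem}

We use one external complexity result \cite{BKa}. There is $c_0>0$ for which the following task is NP-hard: given a graph $H$ with $m$ edges and all degrees in $\{1,2,3\}$, approximate the size $\cut(H)$ of its maximum cut within $c_0m$.

\begin{theorem}\label{thm:hard}
Let Assumptions \textbf{(A)} hold, and suppose that $\W$ is not cooperative. Then \eqref{C} is hard. Moreover, \eqref{sep} fails for some $\W$-objective and some $x$.
\end{theorem}

\begin{proof}
Fix the cycle given by Theorem \ref{thm:cycle}.

\textit{Step 1. (The agents)} Orient the edges of $H$ arbitrarily. Place an agent of type $1$ at each vertex. Replace each edge by a path of $r$ links through new agents of types $2,\dots,r$. An agent of type $j$ starts at the point $o$ of the $j$-th switch.

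To the $j$-th link of each path, attach the interaction $W$ of which $w_j$ is a section, with weight $4/|B_j|$. Its two free slots hold the two linked agents, and each frozen slot holds a new pin placed at the frozen value. Every agent occurs in at most three interaction terms, and $N\le C_0m$ with $C_0$ independent of $H$.

Suppose that the pins rest and the linked agents follow $y_j^\sigma$ and $y_{j+1}^{\sigma'}$, where $\sigma,\sigma'\in\{\pm1\}$. The integral $\av{\cdot}$ of the weighted interaction is then
\[
\alpha_j+\alpha_j'\sigma+\alpha_j''\sigma'+\sgn(B_j)\,\sigma\sigma'
\]
for some constants $\alpha_j,\alpha_j',\alpha_j''$. Each switch admits a Lipschitz function $\psi$ with compact support and $\av{\psi(y^+)}>0=\av{\psi(y^-)}$, namely a small bump at the final point of $y^+$. By adding multiples of these functions of the two linked agents, we cancel the terms linear in $\sigma$ and $\sigma'$.

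Let $P(z)$ be the sum, over all links, of the interactions and their corrections. It is $\Lambda$-Lipschitz with $\Lambda$ independent of $H$. For a choice $\sigma$ of signs for the agents other than pins, let $y^\sigma$ be the corresponding trajectory, and put $\mathcal P(\sigma):=\av{P(y^\sigma)}$.

Up to a constant, a link contributes $-1$ to $\mathcal P$ when $\sigma\sigma'=-\sgn B_j$, and $+1$ otherwise. By frustration, all links of a path can contribute $-1$ exactly when its two ends have opposite signs. Otherwise all but one can. Therefore, for a constant $C_1$,
\begin{equation}\label{spin}
\min_\sigma\mathcal P(\sigma)=C_1m-2\cut(H).
\end{equation}

\textit{Step 2. (Weak coupling)} Let $\eta>0$. Choose a rational $\kappa>0$, and then $A$, so that Lemma \ref{lem:rigid} holds with $\rho=\kappa\Lambda$ for each of the finitely many switches and pins. Define
\[
f(z):=\sum_iV_i^A(z_i)+\kappa P(z).
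\]
Given any trajectory $y$, choose $\sigma$ so that $\|y-y^\sigma\|=\sum_iD(y_i)$. Then
\[
\J_f(y)\ge\sum_i\Big(E_{*,i}+\kappa\Lambda\big(D(y_i)-2\eta\big)\Big)+\kappa\mathcal P(\sigma)-\kappa\Lambda\sum_iD(y_i).
\]
Also $\J_f(y^\sigma)=\sum_iE_{*,i}+\kappa\mathcal P(\sigma)$ for every $\sigma$. Hence
\begin{equation}\label{value}
0\le\sum_iE_{*,i}+\kappa\min\mathcal P-u(x)\le2\kappa\Lambda\eta N.
\end{equation}

\textit{Step 3. (Rational data)} The one-agent terms, weights and initial points come from a finite list that is independent of $H$. The one-agent terms are continuous and constant outside a compact set. They can thus be replaced by tabulated ones with a uniform error $\zeta$, which changes every cost by at most $\zeta TN$.

The objective is now Lipschitz, uniformly in $H$ and under small changes of the weights. By Lemma \ref{lem:basic}(ii), we may restrict to controls with uniformly bounded components. Moving the weights and initial points by at most $\zeta'$ changes the cost of each such control by at most $C\zeta'N$, with $C$ independent of $H$. So all the data can be made rational while changing $u(x)$ by an arbitrarily small multiple of $N$.

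\textit{Step 4. (The reduction)} By \eqref{spin}, the quantity $\sum_iE_{*,i}+\kappa\min\mathcal P$ equals $-2\kappa\cut(H)$ plus a fixed linear combination of the numbers of vertices and edges of $H$. Replace its two coefficients by rationals. We make the errors from this rounding and from Step 3 total at most $\kappa\Lambda\eta N$.

Set $c:=\kappa\Lambda\eta$. By \eqref{value}, an approximation of $u(x)$ within $cN$ determines $\cut(H)$ within $2\Lambda\eta N\le2\Lambda\eta C_0m$. Since $\Lambda$ and $C_0$ were fixed before $\eta$, we may take $\eta\le c_0/(2\Lambda C_0)$. This proves that \eqref{C} is hard.

\textit{Step 5. (Failure of separation)} Apply Steps 1 and 2 to one vertex with a loop. The resulting agents form a single cycle of length $r\ge3$, with its pins. Let $\sigma^{j}$ be a choice of signs for which link $j$ contributes $+1$ and all other links contribute $-1$. It exists by frustration, and $\pm\sigma^j$ both minimize $\mathcal P$. Averaging over $\pm\sigma^j$ removes the terms linear in the signs at each time, so
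\[
\tfrac12\Big[P\big(y^{\sigma^j}(s)\big)+P\big(y^{-\sigma^j}(s)\big)\Big]=P_0(s)+2\,\frac{b_j(s)}{B_j},
\]
where $P_0$ does not depend on $j$ and $\av{P_0}+2=\min\mathcal P$. The continuous functions $b_j/B_j$ satisfy $\av{b_j/B_j}=1$ and are not all equal. Hence
\[
\theta:=2-2\big\langle\min_j\,b_j/B_j\big\rangle>0.
\]

Let $g\le f$ be a separable potential. The sum $g(s,y^\sigma(s))+g(s,y^{-\sigma}(s))$ does not depend on $\sigma$, and the same is true for $\sum_iV_i^A$ in place of $g$. We may therefore apply the inequality $g\le f$ with a different $\sigma^j$ at each time. This gives
\[
\sum_iU[g_i](x_i)\le\tfrac12\big[\J_g(y^\sigma)+\J_g(y^{-\sigma})\big]\le\sum_iE_{*,i}+\kappa(\min\mathcal P-\theta).
\]
Choose $\eta<\theta/(2\Lambda N)$. By \eqref{value}, the supremum in \eqref{sep} is strictly smaller than $u(x)$. The upper bound involves $f$ only along finitely many bounded trajectories, which can be translated with the initial point. The gap therefore survives the rounding of Step 3.
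\end{proof}

\begin{remark}
It is also NP-hard to produce a piecewise constant rational control that is $\frac c2N$-optimal. Indeed, after the truncation of Lemma \ref{lem:basic}(ii), its cost can be computed by quadrature in polynomial time. Passing to quasi-optimal trajectories at this accuracy does not avoid the obstruction.
\end{remark}

\subsection{The static problem}

\begin{theorem}\label{thm:statichard}
Under Assumptions \textbf{(A)}, if $\W$ is not ordered, then \eqref{P} is hard.
\end{theorem}

\begin{proof}
We claim that there are $r\geq1$, pairs $\bp_1,\dots,\bp_r,\bp_{r+1}=\bp_1$ and sections $w_j$ with
\begin{equation}\label{staticcycle}
\prod_{j=1}^r\big(-\beta_{w_j}(\bp_j,\bp_{j+1})\big)<0.
\end{equation}
Suppose not. Join $\bp$ and $\bq$ by an edge of sign $-\sgn\beta_w(\bp,\bq)$ for each $w$ with $\beta_w(\bp,\bq)\ne0$. Every closed walk then has positive sign. Multiplying signs along walks from a root in each component, as in \cite{Harary}, we obtain signs $\epsilon(\bp)\in\{\pm1\}$ such that
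\[
\epsilon(\bp)\,\epsilon(\bq)\,\beta_w(\bp,\bq)\le0\qquad\forall\,w,\bp,\bq.
\]
Enumerate as $(w_k,\bq_k)$ all choices of a section with rational frozen values and a rational pair. The functions $h_k:=-\epsilon(\bq_k)h_{w_k,\bq_k}$ are $2$-Lipschitz, so $\phi:=\sum_k2^{-k}(h_k-h_k(0))$ is well defined. It satisfies
\[
\phi(p^+)-\phi(p^-)=\epsilon(\bp)\sum_k2^{-k}\,|\beta_{w_k}(\bp,\bq_k)|.
\]
If $\phi(p^-)\le\phi(p^+)$, then either $\epsilon(\bp)=1$ or the sum vanishes. In the latter case $\beta_w(\bp,\cdot)\equiv0$ for every $w$, by density. The same holds for $\bq$, using transposed sections. Hence $\W$ is ordered by $\phi$, a contradiction.

Now repeat Step 1 of the proof of Theorem \ref{thm:hard} with the cycle \eqref{staticcycle}. Use the points $p_j^\pm$ in place of the trajectories $y_j^\pm$, and values in place of the integrals $\av{\cdot}$. Let $\mathcal O_i$ be the set of one or two points assigned to agent $i$, and put
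\[
f(z):=P(z)+\Lambda\sum_i\min_{p\in\mathcal O_i}|z_i-p|_1.
\]
Since $P$ is $\Lambda$-Lipschitz, the minimum of $f$ is attained on $\prod_i\mathcal O_i$, which lies in a fixed box. It equals $C_1m-2\cut(H)$ by \eqref{spin}. Rounding the finitely many data on that box completes the reduction.
\end{proof}

\section{Conclusion: The classification}\label{sec:concl}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:sep}]
Cooperative families are ordered. The statements on \eqref{P} therefore follow from Theorems \ref{thm:staticeasy} and \ref{thm:statichard}. For \eqref{C} and \eqref{sep}, there are three possibilities.

If $d=1$ and $\W$ is ordered by the identity, every $\W$-objective is submodular. Theorem \ref{thm:lin} and Remark \ref{rem:bits} show that \eqref{C} is easy. Letting $m\to\infty$ in Theorem \ref{thm:scheme} gives \eqref{sep}.

If $\W$ is ordered by a constant, then $f$ is a sum of one-agent terms, and \eqref{sep} holds with $g=f$. The discrete problem of Lemma \ref{lem:grid} splits into $N$ problems in the fixed dimension $d$. Dynamic programming solves each of them in polynomial time.

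If $\W$ is not cooperative, Theorem \ref{thm:hard} shows that \eqref{C} is hard and that \eqref{sep} fails.
\end{proof}

For translation-invariant pair interactions, the criterion takes a simple form.

\begin{corollary}
Let Assumptions \textbf{(A)} hold with the single interaction $W(p,q)=\psi(p-q)$. If $\psi$ is affine, or if $d=1$ and $\psi$ is convex, then \eqref{C} is easy. Otherwise it is hard.
\end{corollary}

\begin{proof}
If $p^+-p^-=q^+-q^-=a$ and $p^--q^-=z$, then
\[
\beta_W(\bp,\bq)=2\psi(z)-\psi(z+a)-\psi(z-a).
\]
Since $\psi$ is continuous, being ordered by a constant forces $\psi$ to be affine, and being ordered by the identity forces it to be convex. Conversely, an affine $\psi$ gives a separable $W$. A convex $\psi$ on $\R$ has non-decreasing increments, so it gives a submodular $W$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{appA}

\begin{proof}[Proof of (i)]
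We have $\int_r^te^{-\lambda s}\dd s\le Te^{-\lambda r}$. By Fubini's theorem,
\[
\|y-\tilde y\|\le\int_0^t|\dot y(r)-\dot{\tilde y}(r)|_1\int_r^te^{-\lambda s}\dd s\,\dd r\le T\|\dot y-\dot{\tilde y}\|.
\]
The second bound follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\tilde y$ be the trajectory of the truncated control. In each component, $\frac12\dot y_i^2-\frac12\dot{\tilde y}_i^2\ge M|\dot y_i-\dot{\tilde y}_i|$. So $\K$ decreases by at least $M\|\dot y-\dot{\tilde y}\|$. By (i), the potential term increases by at most $LT\|\dot y-\dot{\tilde y}\|$.
\end{proof}

\begin{proof}[Proof of (iii)]
A subsequence of the controls converges weakly in $L^2(e^{-\lambda s}\dd s)$, and $\K$ is weakly lower semicontinuous. The trajectories converge pointwise and are locally equicontinuous, so they converge locally uniformly. Finally, $|y(s)-x|\le(2\K(y)\,se^{\lambda s})^{1/2}$, which is integrable against $e^{-\lambda s}\dd s$ on $(0,t)$. Dominated convergence gives convergence in $\|\cdot\|$.
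\end{proof}

\section{Proof of Lemma \ref{lem:grid}}\label{appB}

\begin{proof}
Since $T\ge\frac12\min\{t,1/\lambda\}$, we have $t_0\le2T\log Q$, which bounds $\nu$. Also $h\le T/Q$ and $\lambda h\le1/Q$. The first estimate follows from $|y-\tilde y|_\infty\le Mh$.

For the second, let $y^*\in\mathcal Y$ be optimal. Round each component of $y^*(jh)$ down to the grid. This gives a grid path $y$, because $Mh$ is a multiple of the mesh. We bound the increase of the cost due to one coordinate $i$.

On each time step, the discrete velocity differs from the mean velocity $\bar\alpha$ of $y_i^*$ by at most $M/Q$, and both are bounded by $M$. This contributes at most $M^2T/Q$ in total. By Jensen's inequality, on each step,
\[
\bar\alpha^2\int e^{-\lambda s}\dd s\le e^{\lambda h}\int|\dot y_i^*|^2e^{-\lambda s}\dd s.
\]
Replacing $\dot y^*_i$ by its means therefore contributes at most $\frac12(e^{\lambda h}-1)M^2T\le M^2T/Q$.

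Finally, $|y_i(s)-y_i^*(s)|\le2Mh+M(s-t_0)_+$. The quantity $\av{(s-t_0)_+}$ vanishes if $t_0=t$, and otherwise it is at most $e^{-\lambda t_0}T^2=T^2/Q$. The potential term thus contributes at most $3LMT^2/Q$. Adding the three contributions over all coordinates, with $M=LT$, proves the estimate.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGLQ} M.~Akian, S.~Gaubert, S.~Liu, and Y.~Qi, \emph{Tropical low-rank approximation and application to optimal control of $N$-body systems}, arXiv:2604.18785 (2026).

\bibitem{ALS} B.~Axelrod, Y.~P. Liu, and A.~Sidford, \emph{Near-optimal approximate discrete and continuous submodular function minimization}, Proc. ACM--SIAM Symposium on Discrete Algorithms, 2020; arXiv:1909.00171.

\bibitem{Bach} F.~Bach, \emph{Submodular functions: from discrete to continuous domains}, Math. Program. \textbf{175} (2019), 419--459.

\bibitem{BK} M.~Bardi and H.~Kouhkouh, \emph{An Eikonal equation with vanishing Lagrangian arising in global optimization}, Appl. Math. Optim. \textbf{87} (2023), Paper No.~49.

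\bibitem{BKa} P.~Berman and M.~Karpinski, \emph{On some tighter inapproximability results}, Proc. ICALP 1999, Lecture Notes in Comput. Sci., vol.~1644, Springer, 1999, 200--209.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis, \emph{A survey of computational complexity results in systems and control}, Automatica \textbf{36} (2000), 1249--1274.

\bibitem{CT} C.-S. Chow and J.~N. Tsitsiklis, \emph{The complexity of dynamic programming}, J. Complexity \textbf{5} (1989), 466--488.

\bibitem{DO} J.~Darbon and S.~Osher, \emph{Algorithms for overcoming the curse of dimensionality for certain Hamilton--Jacobi equations arising in control theory and elsewhere}, Res. Math. Sci. \textbf{3} (2016), Paper No.~19.

\bibitem{DFFN} J.~Dianetti, G.~Ferrari, M.~Fischer, and M.~Nendel, \emph{Submodular mean field games: existence and approximation of solutions}, Ann. Appl. Probab. \textbf{31} (2021), 2538--2566.

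\bibitem{DKK} S.~Dolgov, D.~Kalise, and K.~Kunisch, \emph{Tensor decomposition methods for high-dimensional Hamilton--Jacobi--Bellman equations}, SIAM J. Sci. Comput. \textbf{43} (2021), A1625--A1650.

\bibitem{Edmonds} J.~Edmonds, \emph{Submodular functions, matroids, and certain polyhedra}, Combinatorial Structures and Their Applications, Gordon and Breach, 1970, 69--87.

\bibitem{Harary} F.~Harary, \emph{On the notion of balance of a signed graph}, Michigan Math. J. \textbf{2} (1953/54), 143--146.

\bibitem{HK} E.~Hazan and S.~Kale, \emph{Online submodular minimization}, J. Mach. Learn. Res. \textbf{13} (2012), 2903--2922.

\bibitem{HKK1} Y.~Huang, D.~Kalise, and H.~Kouhkouh, \emph{Non-convex global optimization as an optimal stabilization problem: dynamical properties}, arXiv:2511.10815 (2025).

\bibitem{HKK2} Y.~Huang, D.~Kalise, and H.~Kouhkouh, \emph{Non-convex global optimization as an optimal stabilization problem: convergence rates}, arXiv:2511.11122 (2025).

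\bibitem{KV} A.~Kalai and S.~Vempala, \emph{Efficient algorithms for online decision problems}, J. Comput. System Sci. \textbf{71} (2005), 291--307.

\bibitem{KTZ} V.~Kolmogorov, J.~Thapper, and S.~\v Zivn\'y, \emph{The power of linear programming for general-valued CSPs}, SIAM J. Comput. \textbf{44} (2015), 1--36.

\bibitem{KZ} V.~Kolmogorov and S.~\v Zivn\'y, \emph{The complexity of conservative valued CSPs}, J. ACM \textbf{60} (2013), Art.~10.

\bibitem{TZ} J.~Thapper and S.~\v Zivn\'y, \emph{The complexity of finite-valued CSPs}, J. ACM \textbf{63} (2016), Art.~37.

\bibitem{Topkis} D.~M. Topkis, \emph{Minimizing a submodular function on a lattice}, Oper. Res. \textbf{26} (1978), 305--321.

\end{thebibliography}

\end{document}
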